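\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newcommand{\real}{\mathbb{R}}
\newcommand{\xs}{\mathsf{x}^\star}
\newcommand{\etad}{\eta_{\textup{d}}}
\newcommand{\etac}{\eta_{\textup{c}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\title{\LARGE\bf Sharp Stepsize Margins of the Triple Momentum Method\\ and of Its High-Resolution ODE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The high-resolution ordinary differential equation (ODE) of the triple momentum (TM) method converges for every constant stepsize. We ask how much of this robustness remains when the stepsize varies in time, and whether the algorithm inherits it. Each step may be shortened by a fraction of at most $\eta$, and none is lengthened. We find the largest $\eta$ that guarantees convergence for all smooth strongly convex costs with condition number $\kappa$, in every dimension. For the ODE this margin is $4\sqrt2\,\kappa^{-1/4}+O(\kappa^{-1/2})$. For the TM algorithm it is only $4\kappa^{-1/2}+O(\kappa^{-1})$, although every constant reduction of the stepsize is safe. Scaling down the nominal stepsize by a fixed factor improves the order to $\kappa^{-3/8}$ and no further. Nesterov's method has the margin $(8/\sqrt3)\kappa^{-1/4}+O(\kappa^{-1/2})$. Each bound is matched by a periodic orbit in one dimension. The fragility of the TM method does not appear on quadratic costs, where its margin is at least of order $\kappa^{-1/4}$.
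\end{abstract}

\section{Introduction}

Accelerated gradient methods are tuned for one stepsize, but they are often run with a stepsize that changes, because of a schedule, a safeguard or gradient clipping. For gradient descent with stepsize $1/L$, shortening some of the steps by a bounded factor can only cost time. A momentum method is a lightly damped oscillator, and a varying stepsize can feed energy into it. It is therefore useful to know how accurately the stepsize must be held.

The triple momentum (TM) method~\cite{VFL} converges on smooth strongly convex costs with the factor $1-1/\sqrt\kappa$, where $\kappa$ is the condition number. This improves on Nesterov's accelerated gradient (NAG) method~\cite{Nes} and is optimal in high dimension~\cite{DT}. Following the approach of~\cite{SDJS}, Sun, George and Kia~\cite{SGK} derived a high-resolution ODE for the TM method. They proved that this ODE still converges when its constant parameters deviate from the TM values, and they interpreted this as robustness of the method. They also simulated the method with its stepsize scaled by $0.3$. Their analysis does not cover deviations that vary in time.

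The closest earlier results concern relative errors in the gradient, of which a stepsize error is a special case. Such errors are studied through integral quadratic constraints (IQCs) in~\cite{LRP,CHVL,Gan}. In particular, the TM method is identified in~\cite{CHVL} as the most fragile member of the robust momentum (RM) family, and its inexact version is analyzed in~\cite{Gan}. These works give sufficient conditions for convergence under errors that may rotate and lengthen the gradient. They do not decide when shortened steps cause failure. Parametric resonance of momentum methods has been studied for least squares problems with varying data~\cite{Ban}. For constant parameters, periodic orbits were used to refute convergence of the heavy-ball method in~\cite{LRP,GTD}, the exact asymptotic rate of the NAG method was found in~\cite{PS}, and the limiting TM parameters were shown in~\cite{PT} to be forced by the optimal rate. To our knowledge, no sharp margin for varying stepsizes is known for the TM method, the NAG method or their ODEs.

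In this paper, we determine these margins as $\kappa\to\infty$. The table gives the leading term of the largest fraction by which the steps can be shortened, in an arbitrary pattern, without losing convergence.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Parameters & High-resolution ODE & Algorithm\\
\hline
NAG & $8\sqrt{2/3}\,\kappa^{-1/4}$ & $(8/\sqrt3)\,\kappa^{-1/4}$\\
TM & $4\sqrt2\,\kappa^{-1/4}$ & $4\,\kappa^{-1/2}$\\
TM, nominal stepsize scaled by a fixed $\sigma<1$ & $4\sqrt2\,\kappa^{-1/4}$ & $\Theta(\kappa^{-3/8})$\\
\hline
\end{tabular}
\end{center}
Thus the ODE overestimates the margin of the NAG method by the factor $\sqrt2$, and that of the TM method by an unbounded factor. The sharp constants come from two dimension-free bounds on the energy that a varying stepsize can supply, Lemmas~\ref{lem:work} and~\ref{lem:runs}. They are attained on a Huber function, a familiar worst case in performance estimation~\cite{DTe,THG}.

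\emph{Notations}: $\|\cdot\|$ is the Euclidean norm, $[t]_+=\max\{t,0\}$, and $\operatorname{sat}$ is the projection of $\real$ onto $[-1,1]$. The class $\mathcal S_{M,L}$ consists of the $M$-strongly convex functions with $L$-Lipschitz gradient. A convex function with $L$-Lipschitz gradient satisfies~\cite[Theorem 2.1.5]{Nes}
\begin{subequations}
\begin{align}
f(\mathsf y)-f(\mathsf x)&\ge\nabla f(\mathsf x)^\top(\mathsf y-\mathsf x)+\tfrac1{2L}\|\nabla f(\mathsf y)-\nabla f(\mathsf x)\|^2,\label{eq:int}\\
(\nabla f(\mathsf y)-\nabla f(\mathsf x))^\top(\mathsf y-\mathsf x)&\ge\tfrac1L\|\nabla f(\mathsf y)-\nabla f(\mathsf x)\|^2.\label{eq:coco}
\end{align}
\end{subequations}
Asymptotic statements refer to $\kappa\to\infty$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the parameter family and on $\sigma$. They never depend on the dimension, the cost, the stepsize schedule, the initial condition or the time horizon.

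\section{Problem definition}

Let $f:\real^n\to\real$ belong to $\mathcal S_{M,L}$, let $\xs$ be its minimizer, and put
\[
\kappa=L/M>1,\qquad q=1/\sqrt\kappa,\qquad \rho=1-q .
\]

\subsection{Discrete-time TM method with a varying stepsize}

Fix $\sigma\in(0,1]$ and consider
\begin{subequations}\label{eq:alg}
\begin{align}
\epsilon_{k+1}&=(1+\beta)\epsilon_k-\beta\epsilon_{k-1}-\theta_k\sigma\alpha\nabla f(y_k),\qquad \theta_k\in[1-\eta,1],\\
y_k&=(1+\gamma)\epsilon_k-\gamma\epsilon_{k-1}.
\end{align}
\end{subequations}
We call $\sigma\alpha$ the nominal stepsize and $(\theta_k)$ the schedule. The TM parameters are
\begin{equation}\label{eq:TM}
\alpha=\frac{1+\rho}{L},\qquad\beta=\frac{\rho^2}{2-\rho},\qquad\gamma=\frac{\rho^2}{(1+\rho)(2-\rho)}.
\end{equation}
We omit the third TM sequence, which is not fed back and converges to $\xs$ whenever $y_k$ does.

The \emph{stepsize margin} $\etad$ is the supremum of the $\eta\in[0,1)$ such that $y_k\to\xs$ for every $n$, every $f\in\mathcal S_{M,L}$, every schedule and all $\epsilon_0,\epsilon_{-1}$. We consider families of parameters, indexed by $\kappa$, such that
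\begin{equation}\label{eq:family}
\alpha L\gamma=\beta,\qquad 1-\beta=a_0q+O(q^2),\qquad\gamma=\gamma_0+O(q),\qquad a_0>0,\quad\gamma_0\ge\tfrac12 .
\end{equation}
The TM method has $(a_0,\gamma_0)=(3,\frac12)$. The NAG method, with $\alpha=1/L$ and $\beta=\gamma=\frac{1-q}{1+q}$, has $(2,1)$. The RM method~\cite{CHVL} with design rate $1-cq$, $0<c<1$, has $(3c,\frac1{2c^2})$.

\subsection{Normal form}

In all proofs we take $\xs=0$ and $f(\xs)=0$, and we replace $f$ by $\sigma f/L$. Thus $f\in\mathcal S_{\sigma q^2,\sigma}$. With $g_k=\nabla f(y_k)$ and $m_k=(1+\gamma-\gamma/\beta)(\epsilon_k-\epsilon_{k-1})$, the relation $\alpha L\gamma=\beta$ turns~\eqref{eq:alg} into
\begin{equation}\label{eq:nf}
m_{k+1}=\beta m_k-s\varphi_k,\qquad y_{k+1}=y_k-\varphi_k+m_{k+1},
\end{equation}
where $\varphi_k=\theta_kg_k$ and $s=\beta/\gamma+\beta-1=1/\gamma_0+O(q)$. For the TM method, $s=\rho+\beta=2\rho/(2-\rho)$.

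Let $\Phi_k=f(y_k)-\frac12\|g_k\|^2\ge0$ and $\nu=\frac{1-\sigma}{2\sigma}$. Inequality~\eqref{eq:int} at $\mathsf x=y_k$, $\mathsf y=y_{k-1}$ gives, for $k\ge1$,
\begin{equation}\label{eq:Phi}
\Phi_k-\Phi_{k-1}\le g_k^\top(m_k-g_k)+(1-\theta_{k-1})g_k^\top g_{k-1}-\nu\|g_k-g_{k-1}\|^2 .
\end{equation}
Most of our periodic orbits use the even scalar cost $h\in\mathcal S_{\sigma q^2,\sigma}$ defined by $h(0)=0$ and
\begin{equation}\label{eq:huber}
h'(y)=\sigma q^2y+(1-q^2)\operatorname{sat}(\sigma y).
\end{equation}
Note that $1\le h'(y)\le1+q^2y$ for $y\ge1/\sigma$.

We first check that the TM algorithm, like its ODE, tolerates every constant reduction of the stepsize.

\begin{lem}[Constant reductions]\label{lem:const}
Take the parameters~\eqref{eq:TM} with any $\kappa>1$, and let $\theta_k\equiv1$. Then~\eqref{eq:nf} converges to the minimizer for every strongly convex $f$ with $1$-Lipschitz gradient. In particular,~\eqref{eq:alg} converges for every $\sigma\in(0,1]$.
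\end{lem}
\begin{proof}
For any schedule, $s\varphi_k=\beta m_k-m_{k+1}$ and $s=\rho+\beta$ give
\[
s^2\varphi_k^\top(m_k-\varphi_k)=\beta\rho\|m_k\|^2-(\rho-\beta)m_k^\top m_{k+1}-\|m_{k+1}\|^2 .
\]
We have $\rho\ge\beta$, $s\le2$ and $1-(\rho-\beta)-\beta\rho=q(1+\beta)$. Young's inequality therefore yields
\begin{equation}\label{eq:kin}
\varphi_k^\top(m_k-\varphi_k)\le c_1\big(\|m_k\|^2-\|m_{k+1}\|^2\big)-\tfrac q4\|m_k\|^2,\qquad c_1=\frac{2-\rho+\beta}{2s^2}\ge\frac18 .
\end{equation}
If $\theta_k\equiv1$, then by~\eqref{eq:Phi} with $\nu=0$ the nonnegative quantity $\Phi_{k-1}+c_1\|m_k\|^2$ decreases by at least $\frac q4\|m_k\|^2$ at step $k$. Hence $m_k\to0$, and so $g_k\to0$.
\end{proof}

\section{Continuous-Time Representation with a Varying Stepsize}

As in~\cite{SGK}, let $t_k=k\sqrt\alpha$ and define $\mu$ by $\sqrt{\mu\alpha}=\frac{1-\beta}{1+\beta}$. The factor $\theta_k\sigma$ multiplies only the gradient in~\eqref{eq:alg}, so the high-resolution model of~\cite{SGK} becomes
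\begin{equation}\label{eq:ode}
\ddot\varepsilon+2\sqrt\mu\,\dot\varepsilon+\theta(t)\,\sigma\,(1+\sqrt{\mu\alpha})\nabla f(Y)=0,\qquad Y=\varepsilon+\sqrt\alpha\,\gamma\,\dot\varepsilon .
\end{equation}
Here $f\in\mathcal S_{M,L}$, and $\theta$ is measurable with values in $[1-\eta,1]$. For constant $\theta$ this is, up to the unit of time, the ODE of~\cite{SGK} with stepsize $\theta\sigma\alpha$. We define the margin $\etac$ in the same way as $\etad$, with the requirement $Y(t)\to\xs$.

Normalize $f$ as before and measure time in units of $\sqrt\alpha$. Put
\[
a=\frac{2(1-\beta)}{1+\beta},\qquad\tau=\frac{\gamma}{1-a\gamma},\qquad\bar s=\frac{2\alpha L(1-a\gamma)}{1+\beta},
\]
so that $a=a_0q+O(q^2)$, $\tau=\gamma_0+O(q)$ and $\bar s=1/\gamma_0+O(q)$. In the new time variable, $m=(1-a\gamma)\dot\varepsilon$ and $d=\bar s\nabla f(Y)$ satisfy
\begin{equation}\label{eq:nfc}
\dot m=-am-\theta d,\qquad\dot Y=m-\tau\theta d .
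\end{equation}
Solutions are unique, global and locally Lipschitz. With $\bar\theta=1-\eta/2$, the energy $\mathcal E=\bar\theta\bar sf(Y)+\frac12\|m\|^2$ obeys
\begin{equation}\label{eq:energy}
\dot{\mathcal E}=(\bar\theta-\theta)\,d^\top m-a\|m\|^2-\tau\theta\bar\theta\|d\|^2 .
\end{equation}
The first term is the power supplied by the schedule, and it is at most $\frac\eta2|d^\top m|$. The other two are the losses due to friction and to the look-ahead $\gamma$.

\section{Convergence Analysis}

\subsection{Margin of the high-resolution ODE}

Young's inequality gives $2\sqrt3\,\omega|d^\top m|\le3\omega^2\|m\|^2+\|d\|^2$. The next lemma improves $2\sqrt3$ to $4$ on average. Its hypotheses (ii) and (iii) will follow from convexity of the cost.

\begin{lem}[Work inequality]\label{lem:work}
Let $K\ge1$, $0<\omega\le1$ and $0<b\le K$. Let $m,d:[0,T]\to\real^n$, with $m$ Lipschitz and $d$ piecewise Lipschitz with finitely many jumps. Put
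\[
N=3\omega^2\|m\|^2+\|d\|^2,\qquad w=d^\top m-\tfrac b2\|d\|^2 .
\]
Suppose that
\begin{itemize}
\item[(i)] $\|\dot m+d\|\le K\omega\sqrt N$ almost everywhere,
\item[(ii)] $\dot d^{\,\top}(m-bd)\ge-K\omega N$ almost everywhere,
\item[(iii)] the downward jumps of $w$ have total size at most $K\omega\int_0^TN$.
\end{itemize}
Then, for a constant $C$ that depends only on $K$,
\[
4\omega\int_0^T|d^\top m|\le(1+C\omega)\int_0^TN+|w(0)|+\frac{\|m(T)\|^2}{2b}.
\]
\end{lem}
\begin{proof}
For $R\ge0$ define
\[
J(R,w)=\frac{[\,|w|-R\,]_+^2}{w},\qquad J(R,0)=0 .
\]
Away from the origin $J$ is continuously differentiable, with
\[
\partial_wJ=1-\xi^2,\qquad\partial_RJ=-2(1-\xi)\operatorname{sgn}w,\qquad\xi=\min\{1,R/|w|\}.
\]
In particular, $J$ is Lipschitz. We evaluate it along $R=\omega\|m\|^2$ and $w$. By (i) and (ii),
\[
\dot R=-2\omega w+O(\omega N),\qquad\dot w=\dot d^{\,\top}(m-bd)+d^\top\dot m\ge-\|d\|^2-O(\omega N).
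\]
Hence, at almost every time with $(R,w)\ne(0,0)$,
\[
\dot J\ge4\omega(1-\xi)|w|-(1-\xi^2)\|d\|^2-O(\omega N).
\]
The definition of $\xi$ and Young's inequality give, respectively,
\[
2\omega\xi|w|\le2\omega^2\|m\|^2,\qquad 2\omega\xi|w|\le\omega^2\|m\|^2+\xi^2\|d\|^2+O(\omega N).
\]
Adding these two bounds, we obtain
\[
\dot J\ge4\omega|d^\top m|-(1+O(\omega))N .
\]
This also holds almost everywhere on the set where $(R,w)=(0,0)$, since there $m=d=0$ and $J=0$. Now integrate. Because $0\le\partial_wJ\le1$, the downward jumps of $J$ are bounded by (iii). Finally, $J\ge-|w(0)|$ at time $0$, and $J\le[w]_+\le\|m\|^2/(2b)$ at time $T$.
\end{proof}

\begin{thm}[Margin of the ODE]\label{thm:ode}
For every family~\eqref{eq:family} and every fixed $\sigma\in(0,1]$,
\[
\etac=8\sqrt{a_0\gamma_0/3}\;\kappa^{-1/4}+O(\kappa^{-1/2}).
\]
For the TM parameters the leading constant is $4\sqrt2$.
\end{thm}
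\begin{proof}
Let $\omega=\sqrt{a/(3\tau)}=\Theta(\sqrt q)$. We must show that $\etac=8\tau\omega+O(\omega^2)$.

\emph{Convergence.} Let $\eta=8\lambda\tau\omega$ with $0\le\lambda\le1$. We apply Lemma~\ref{lem:work} with $b=\tau$. Hypothesis (i) holds because $\|\dot m+d\|\le a\|m\|+\eta\|d\|$, and there are no jumps. By~\eqref{eq:coco}, $\dot d^{\,\top}\dot Y\ge\|\dot d\|^2/\bar s$ almost everywhere. Since $m-\tau d=\dot Y-\tau(1-\theta)d$,
\[
\dot d^{\,\top}(m-\tau d)\ge\|\dot d\|^2/\bar s-\tau\eta\|\dot d\|\|d\|\ge-\tfrac14\bar s\tau^2\eta^2\|d\|^2,
\]
which gives (ii). By~\eqref{eq:energy}, $\dot{\mathcal E}\le4\lambda\tau\omega|d^\top m|-\tau(1-2\eta)N$. The lemma then yields
\[
\mathcal E(T)-\tfrac\lambda2\|m(T)\|^2+\tau\big(1-\lambda-O(\omega)\big)\int_0^TN\le\mathcal E(0)+\tau|w(0)| .
\]
The first two terms have a nonnegative sum. If $\lambda\le1-C\omega$ with $C$ large enough, it follows that $m$ and $d$ are square integrable on $[0,\infty)$. By strong convexity and~\eqref{eq:nfc}, so are $Y$ and $\dot Y$. Therefore $Y\to0$.

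\emph{A periodic orbit.} Take $f=h$ and $\eta\in[7\tau\omega,9\tau\omega]$. Start at $Y(0)=0$, $m(0)=\bar s/\omega$. Let $\theta=1-\eta$ for $t<1/\omega$ and $\theta=1$ afterwards. Let $T$ be the first positive zero of $Y$.

Up to time $\min\{T,3/\omega\}$ we have $d\ge0$ and $\dot Y\le m\le\bar s/\omega$. Hence $Y=O(\omega^{-2})$, $d\le\bar s+O(\omega^2)$, $m=O(1/\omega)$ and $\dot m=O(1)$. The trajectory crosses the layer $0\le Y\le1/\sigma$ in time $O(\omega)$. Above the layer, $d=\bar s+O(\omega^2)$ and $\dot m=-\bar s+O(\omega)$, so both $m$ and $\dot Y$ equal $\bar s(1/\omega-t)+O(1)$. The trajectory therefore returns to the layer at time $2/\omega+O(1)$, with velocity $-\bar s/\omega+O(1)$, and crosses it in time $O(\omega)$. Thus $T=2/\omega+O(1)$ and $m(T)<0$. Integrating~\eqref{eq:energy} gives
\[
\tfrac12\big(m(T)^2-m(0)^2\big)=\bar s^2\Big(\frac{\eta}{2\omega^2}-\frac{2a}{3\omega^3}-\frac{2\tau}{\omega}\Big)+O(1)=\frac{\bar s^2}{2\omega^2}(\eta-8\tau\omega)+O(1).
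\]
The zero at $T$ is transversal, so $m(T)$ is continuous in $\eta$. Hence $m(T)=-m(0)$ for some $\eta=8\tau\omega+O(\omega^2)$. Since $h'$ is odd, repeating the schedule with period $T$ gives a nonconstant orbit of period $2T$.
\end{proof}

\subsection{Margins of the NAG and RM methods}

In discrete time the same formula holds with $\gamma_0-\frac12$ in place of $\gamma_0$.

\begin{thm}[Discrete-time margin for $\gamma_0>\frac12$]\label{thm:nag}
For every family~\eqref{eq:family} with $\gamma_0>\frac12$ and every fixed $\sigma\in(0,1]$,
\[
\etad=8\sqrt{a_0(\gamma_0-\tfrac12)/3}\;\kappa^{-1/4}+O(\kappa^{-1/2}).
\]
The leading constant is $8/\sqrt3$ for the NAG method, and $4\sqrt{2(1-c^2)/c}$ for the RM method with design rate $1-c/\sqrt\kappa$.
\end{thm}
\begin{proof}
In this proof we set
\[
a=1-\beta,\qquad\tau=\frac1s-\frac12=\gamma_0-\frac12+O(q),\qquad\omega=\sqrt{\frac a{3\tau}} .
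\]
Again the claim is that $\etad=8\tau\omega+O(\omega^2)$.

\emph{Convergence.} Let $\eta=8\lambda\tau\omega$ with $0\le\lambda\le1$. Put $d_k=sg_k$ and $N_k=3\omega^2\|m_k\|^2+\|d_k\|^2$. Let $m(t)$ interpolate $(m_k)$ linearly, and let $d(t)=d_k$ on $[k,k+1)$. On this interval $\|m(t)-m_k\|=O(\sqrt{N_k})$, so $N=(1+O(\omega))N_k$ and $d^\top m=d_k^\top m_k+O(N_k)$.

We apply Lemma~\ref{lem:work} with $b=1/s$. Hypothesis (i) follows from $\dot m=-am_k-\theta_kd_k$, and (ii) from $\dot d=0$. Write $v=g_{k+1}-g_k$. By~\eqref{eq:coco}, $v^\top(m_{k+1}-\theta_kg_k)\ge\|v\|^2$. The jump of $w$ at time $k+1$ is therefore
\[
s\big(v^\top(m_{k+1}-g_k)-\tfrac12\|v\|^2\big)\ge s\big(\tfrac12\|v\|^2-\eta\|v\|\|g_k\|\big)\ge-\tfrac s2\eta^2\|g_k\|^2,
\]
which gives (iii). For every integer $T\ge1$ we conclude that
\begin{equation}\label{eq:workd}
4\omega\sum_{k<T}|d_k^\top m_k|\le(1+O(\omega))\sum_{k<T}N_k+|w(0)|+\tfrac s2\|m_T\|^2 .
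\end{equation}

Let $\mathcal E_k=\bar\theta s\Phi_{k-1}+\frac12\|m_k\|^2$, where $\bar\theta=1-\eta/2$. Using~\eqref{eq:Phi} and expanding $\|\beta m_k-\theta_kd_k\|^2$, we get
\[
\mathcal E_{k+1}-\mathcal E_k\le(\bar\theta-\theta_k)d_k^\top m_k-a\|m_k\|^2-\Big(\frac1s-\frac12\Big)\|d_k\|^2+O(\omega)(N_k+N_{k-1}).
\]
The two middle terms add up to $-\tau N_k$. Sum over $1\le k<T$ and use~\eqref{eq:workd}. Since $\tau s<1$, the term $\frac12\lambda\tau s\|m_T\|^2$ is at most $\mathcal E_T$. Hence $\sum_kN_k<\infty$ if $\lambda\le1-C\omega$ with $C$ large enough, and then $y_k\to0$.

\emph{A periodic orbit.} Let $\ell=\lceil1/\omega\rceil$ and $0\le\eta\le9\tau\omega$. We prescribe
\[
\varphi_k=1-\eta\quad(0\le k<\ell),\qquad\varphi_k=1\quad(\ell\le k<2\ell),\qquad\varphi_{k+2\ell}=-\varphi_k .
\]
The linear recursion~\eqref{eq:nf} has a unique solution with $(m_{2\ell},y_{2\ell})=-(m_0,y_0)$. Since $\beta^j=1+O(\omega)$ for $j\le2\ell$, it satisfies $m_k=s(\ell-k)+O(1)$ for $0\le k\le2\ell$. Summation by parts gives
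\[
\Sigma:=\sum_{k=1}^{2\ell-1}m_k=\sum_{k=0}^{2\ell-1}\big(k-\ell+\tfrac12\big)(am_k+s\varphi_k)=s\big(\tfrac12\eta\ell^2-\tfrac23a\ell^3\big)+O(1).
\]
The second equation in~\eqref{eq:nf} gives $2y_0=m_0-\Sigma+(2-\eta)\ell$ and $y_{2\ell-1}=m_0+1-y_0$. Therefore
\[
2y_{2\ell-1}=s\big(\tfrac12\eta\ell^2-\tfrac23a\ell^3-2\tau\ell\big)+O(1)=\frac{s}{2\omega^2}(\eta-8\tau\omega)+O(1).
\]
Choose $\eta=8\tau\omega+C\omega^2$ with a large fixed $C$. For large $\kappa$ we then have $1/\sigma\le y_{2\ell-1}=O(1)$ and $y_0=s\ell+O(1)\ge1/\sigma$. The increments $m_{k+1}-\varphi_k$ decrease for $0\le k<2\ell$, so $1/\sigma\le y_k=O(\ell^2)$ throughout this range. By~\eqref{eq:huber}, the numbers $\theta_k=\varphi_k/h'(y_k)$ lie in $[1-\eta-O(\omega^2),1]$. With this schedule and $f=h$, the solution is a nonconstant periodic orbit of the algorithm.
\end{proof}

\begin{rem}[The missing half]
For a quadratic cost, $f(y_k)-f(y_{k-1})=\frac12(g_k+g_{k-1})^\top(y_k-y_{k-1})$. For a nearly piecewise linear cost, this difference can be close to $g_k^\top(y_k-y_{k-1})$. The excess has the form of a Hessian damping term with the opposite sign. It accounts for the change from $\gamma_0$ to $\gamma_0-\frac12$, and an expansion along a smooth curve does not contain it. For the TM method it cancels the whole look-ahead to leading order.\hfill$\Box$
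\end{rem}

\subsection{Margin of the TM method}

For the TM method the most dangerous orbits are short. The following lemma replaces Lemma~\ref{lem:work}. It will show that a schedule can supply, on average, only half of the energy that it can supply in a single step.

\begin{lem}[Work over consecutive steps]\label{lem:runs}
Let $U_k\in\real^n$ satisfy $\|U_k\|\le1$, and put
\[
P_k=(U_k-U_{k+1})^\top(3U_{k+1}-U_{k+2}),\qquad\Pi_k=[\min\{P_k,1\}]_+ .
\]
Then the sum of any $l$ consecutive terms $\Pi_k$ is at most $(l+1)/2$.
\end{lem}
\begin{proof}
Within the given range, split the indices with $P_k>0$ into maximal runs. Different runs are separated by at least one index. It therefore suffices to show that a run of length $j$ contributes at most $(j+1)/2$. This is clear for $j=1$.

For $j=2$, put $v=U_{k+1}+U_{k+2}$ and $v'=U_{k+1}-U_{k+2}$. Then
\begin{align*}
P_k+P_{k+1}&=v^\top U_k-\tfrac12\|v\|^2+v'^\top(2U_k-U_{k+3})-\tfrac52\|v'\|^2\\
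&\le\tfrac12\|U_k\|^2+\tfrac1{10}\|2U_k-U_{k+3}\|^2\le\tfrac75 .
\end{align*}

For $j\ge3$, put $W_k=\|U_k\|^2-\frac12\|U_k-U_{k+1}\|^2$, which lies in $[-1,1]$. We have
\[
P_k=W_k-W_{k+1}-\tfrac12\|U_k-2U_{k+1}+U_{k+2}\|^2 ,
\]
so the run contributes at most $2$.
\end{proof}

\begin{thm}[Margin of the TM method]\label{thm:tm}
For the parameters~\eqref{eq:TM} and $\sigma=1$,
\[
\etad=4\kappa^{-1/2}+O(\kappa^{-1}).
\]
More precisely, the following statements hold.

(a) There are absolute constants $c,C>0$ such that, if $\eta>0$ and $q+\eta\le c$, every trajectory satisfies $\sup_k\bar r^{-k}\|y_k-\xs\|<\infty$, where $\bar r=\rho\big(1+\frac\eta4+C\eta(q+\eta)\big)$.

(b) Let $\kappa\ge11$, and put
\[
\Lambda=2+\rho-\rho^3,\qquad y^\circ=\frac{2\rho(1+\rho)}{\Lambda},\qquad\theta^\circ=\frac{\rho^3+3\rho-2}{\Lambda\,(1+q^2(y^\circ-1))}=1-4q+O(q^2).
\]
For the scalar cost $Lh$ and the schedule $\theta^\circ,1,\theta^\circ,1,\dots$, the method has the periodic orbit $y^\circ,1,-y^\circ,-1,\dots$
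\end{thm}
\begin{proof}
We have $\bar r<1$ for $\eta\le4q-C'q^2$ with $C'$ large enough. Thus (a) and (b) imply the formula for $\etad$. We prove (a) in three steps.

\emph{Step 1: a Lyapunov inequality.} Define
\[
p_k=g_k-q^2y_k,\qquad z_k=y_k-g_k,\qquad u_k=qy_k+\tfrac\rho2m_k,\qquad e_k=(1-\theta_k)g_k .
\]
Then $(1-q^2)g_k=p_k+q^2z_k$, and substitution in~\eqref{eq:nf} gives
\begin{align}
u_{k+1}&=\rho u_k-p_k+e_k,\label{eq:u}\\
\Delta_k:=z_{k+1}-\rho^2z_k&=2\rho u_{k+1}-p_{k+1}+\rho^2e_k .\label{eq:z}
\end{align}
Let
\[
D_k=(1-q^2)\big(f(y_k)-\tfrac{q^2}2\|y_k\|^2\big)-\tfrac12\|p_k\|^2,\qquad E_k=p_k^\top z_k-D_k,\qquad S_k=(1-\rho^2)E_k .
\]
The function $f-\frac{q^2}2\|\cdot\|^2$ is convex with $(1-q^2)$-Lipschitz gradient. Inequality~\eqref{eq:int} for this function reads $p_j^\top z_i\le D_i+E_j$, with equality if $i=j$. Taking the minimizer as one of the two points shows that $D_k,E_k\ge0$. Consequently,
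\begin{equation}\label{eq:two}
p_{k+1}^\top\Delta_k\ge D_{k+1}-\rho^2D_k+S_{k+1},\qquad p_k^\top\Delta_k\le D_{k+1}-\rho^2D_k+S_k .
\end{equation}
In particular, $F_k:=(p_{k+1}-p_k)^\top\Delta_k\ge-S_k$.

Consider $V_k=D_k+\|\rho u_k-p_k\|^2+S_k$. Apart from the term $S_k$, this is the usual Lyapunov function of the TM method; see~\cite{CHVL}. The first inequality in~\eqref{eq:two}, with~\eqref{eq:z} and then~\eqref{eq:u}, gives
\[
V_{k+1}\le\rho^2\big(D_k+\|u_{k+1}\|^2+p_{k+1}^\top e_k\big)\le\rho^2\big(V_k-S_k+(1-\theta_k)Q_k\big),
\]
where $Q_k=g_k^\top(2u_{k+1}+p_{k+1})$. Since $-S_k\le(1-\theta_k)\min\{0,F_k\}$, we arrive at
\begin{equation}\label{eq:V}
V_{k+1}\le\rho^2\big(V_k+\eta\,[\min\{Q_k,Q_k+F_k\}]_+\big).
\end{equation}

\emph{Step 2: size estimates.} Let $\xi=q+\eta$ be small. Fix $r\in(\rho,\rho(1+\eta)]$ and a horizon $T$, and put
\[
B=\max\Big\{\|u_0\|,\ q\|z_0\|,\ \max_{k\le T}r^{-k}\sqrt{V_k}\Big\},\qquad G=\max_{k\le T}r^{-k}\|g_k\|,\qquad A=B+\eta G .
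\]
If $B=0$ the trajectory is zero, so assume $B>0$. For $k\le T$, equation~\eqref{eq:u} gives $\|u_{k+1}\|\le Ar^k$. Hence $\|u_k\|\le2Ar^k$ and $\|p_k\|\le\|u_k\|+\sqrt{V_k}\le3Ar^k$. For $k<T$, equation~\eqref{eq:z} gives $\|\Delta_k\|\le8Ar^{k+1}$. Since $\rho^2/r\le1-q$, induction shows that $q\|z_k\|\le8Ar^k$ for $k\le T$. It follows that $(1-q^2)G\le(3+8q)A$. Therefore $G=O(B)$ and $A=(1+O(\eta))B$.

We can thus choose $U_0,\dots,U_{T+1}$ in the unit ball with $u_k=Br^k(U_k+O(\xi))$. By~\eqref{eq:u}, both $p_k$ and $g_k$ equal $Br^k(U_k-U_{k+1}+O(\xi))$ for $k\le T$. By~\eqref{eq:z}, $\Delta_k=Br^k(U_{k+1}+U_{k+2}+O(\xi))$ for $k<T$. Expanding the products, we find for $k<T$
\begin{align*}
Q_k&=B^2r^{2k}\big(P_k+O(\xi)\big),\\
Q_k+F_k&=B^2r^{2k}\big(\|U_k\|^2-\|U_k-U_{k+1}+U_{k+2}\|^2+O(\xi)\big)\le B^2r^{2k}(1+O(\xi)).
\end{align*}

\emph{Step 3: summation.} Let $\lambda=\rho^2/r^2<1$, and note that $1-\lambda=O(\eta)$. Iterating~\eqref{eq:V} gives, for $j\le T$,
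\[
r^{-2j}V_j\le V_0+\eta B^2\sum_{i=1}^j\lambda^i\big(\Pi_{j-i}+O(\xi)\big).
\]
Write $\lambda^i=(1-\lambda)\sum_{l\ge i}\lambda^l$ and apply Lemma~\ref{lem:runs}. This gives
\[
\sum_{i=1}^j\lambda^i\Pi_{j-i}\le(1-\lambda)\sum_{l\ge1}\lambda^l\,\frac{l+1}2=\frac{\lambda}{1-\lambda}\cdot\frac{2-\lambda}{2}.
\]
Hence there is an absolute constant $C>0$, independent of $r$, such that
\[
r^{-2j}V_j\le V_0+\frac{\eta(\frac12+C\xi)}{r^2/\rho^2-1}\,B^2 .
\]
Choose $r^2=\rho^2\big(1+\eta(\frac12+2C\xi)\big)$, which is admissible for small $\xi$ and satisfies $r\le\bar r$. The coefficient of $B^2$ is then less than one, so $B$ is bounded independently of $T$. By Step 2, $r^{-k}y_k=r^{-k}(z_k+g_k)$ is bounded. This proves (a).

For (b), note that $\kappa\ge11$ implies $\rho(1+\rho)^2>2$, that is, $y^\circ>1$. It also implies that $t^\circ=(\rho^3+3\rho-2)/\Lambda$ lies in $(0,1)$, and so does $\theta^\circ=t^\circ/h'(y^\circ)$. Start at $y_0=m_0=y^\circ$. Then $\varphi_0=t^\circ$, and~\eqref{eq:nf} gives
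\[
m_1=\frac{2\rho(1-\rho)}\Lambda,\qquad y_1=1,\qquad\varphi_1=1,\qquad m_2=y_2=-y^\circ .
\]
The claim follows because $h'$ is odd.
\end{proof}

\begin{rem}[Attracting cycles]
Alternating schedules arbitrarily close to the one in (b) fail on an open set of initial conditions. Solve~\eqref{eq:nf} with $\varphi_0=t$, $\varphi_1=1$ and $(m_2,y_2)=-(m_0,y_0)$. This gives
\[
2y_1=1-t+s\,\frac{1+\beta-(1-\beta)t}{1+\beta^2},
\]
which decreases in $t$. For $t$ slightly below $t^\circ$ we thus have $y_0>y_1>1$. Multiply this solution by $c=(1-q^2)/(1-q^2y_1)>1$. The result is a cycle for $h$, with $\theta_0=ct/h'(cy_0)$ and $\theta_1=1$, that lies in the region $|y|>1$. By~\eqref{eq:u} and~\eqref{eq:z}, small deviations from it obey
\[
\tilde u_{k+1}=\rho\tilde u_k+(1-\theta_k)q^2\tilde y_k,\qquad(1+q)\tilde y_{k+1}=2\tilde u_{k+1}+\rho(1-\theta_kq^2)\tilde y_k .
\]
These maps are strict contractions in the norm $\max\{|\tilde u|,q|\tilde y|\}$.\hfill$\Box$
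\end{rem}

\subsection{The TM method with a reduced nominal stepsize}

One may hope to recover the margin of the ODE by scaling down the nominal stepsize, for instance by the factor $\sigma=0.3$ used in~\cite{SGK}. To study this we need the frequency response of~\eqref{eq:nf}. The input $\varphi_k=e^{\mathrm ik\Omega}$ has the response $y_k=H(\Omega)\varphi_k$. For the TM parameters, with $\mathsf T=\tan(\Omega/2)$ and $0<\Omega<\pi$,
\begin{align}
H(\Omega)&=-\frac{(1+s)e^{\mathrm i\Omega}-\beta}{(e^{\mathrm i\Omega}-1)(e^{\mathrm i\Omega}-\beta)}
=\frac{1+\rho}{2(1+\beta)\sin^2(\Omega/2)}\cdot\frac{1+\mathrm i(1+2\gamma)\mathsf T}{(1+\mathrm i\mathsf T)\big(1-\mathrm i\frac{1-\beta}{(1+\beta)\mathsf T}\big)},\label{eq:H}\\
\arg H(\Omega)&=\arctan\frac{2\gamma\mathsf T}{1+(1+2\gamma)\mathsf T^2}+\arctan\frac{1-\beta}{(1+\beta)\mathsf T}.\label{eq:arg}
\end{align}

\begin{thm}[Margin with a reduced nominal stepsize]\label{thm:reduced}
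For the parameters~\eqref{eq:TM} and every fixed $\sigma\in(0,1)$, we have $\etad=\Theta(\kappa^{-3/8})$.
\end{thm}
\begin{proof}
\emph{Convergence.} Now $\nu>0$. Let $\zeta=\sqrt{\nu q/2}$ and $\eta\le\frac14\sqrt{q\zeta}$; this bound is of order $q^{3/4}=\kappa^{-3/8}$. For large $\kappa$ we have $\eta\le\zeta\le\frac14$ and $s\theta_k\ge\frac32$, and
\[
\mathcal E_k=\Phi_{k-1}+c_1\|m_k\|^2+\zeta g_{k-1}^\top m_k+\tfrac\zeta2\|g_{k-1}\|^2
\]
is nonnegative. We combine~\eqref{eq:Phi} and~\eqref{eq:kin} with
\begin{align*}
g_k^\top(m_k-g_k)&\le\varphi_k^\top(m_k-\varphi_k)+\eta\|g_k\|\|m_k\|,\\
g_k^\top m_{k+1}-g_{k-1}^\top m_k&=(g_k-g_{k-1})^\top m_k-(1-\beta)g_k^\top m_k-s\theta_k\|g_k\|^2,\\
\zeta(g_k-g_{k-1})^\top m_k&\le\nu\|g_k-g_{k-1}\|^2+\tfrac q8\|m_k\|^2,\\
(1-\theta_{k-1})g_k^\top g_{k-1}&\le\tfrac\zeta2\big(\|g_k\|^2+\|g_{k-1}\|^2\big).
\end{align*}
The result is
\[
\mathcal E_{k+1}-\mathcal E_k\le-\tfrac q8\|m_k\|^2-\tfrac\zeta2\|g_k\|^2+\big(\eta+\zeta(1-\beta)\big)\|g_k\|\|m_k\| .
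\]
For large $\kappa$ we have $\eta+\zeta(1-\beta)<\frac12\sqrt{q\zeta}$, so the right side is negative definite. Hence $g_k\to0$.

\emph{A periodic orbit.} Let $\ell=\lceil q^{-1/4}\rceil$, $\Omega=\pi/(2\ell)$ and $\xi=K\Omega^3$, where $K$ is a large constant. We take $\kappa$ so large that $K\Omega\le1$; the error constants below are then independent of $K$. With $\psi_k=(k-\frac12)\Omega$, prescribe
\[
\varphi_k=(1-2\xi-\xi\sin2\psi_k)\sin\psi_k=(1-2\xi)\sin\psi_k-\tfrac\xi2\cos\psi_k+\tfrac\xi2\cos3\psi_k .
\]
Since $q=O(\Omega^4)$, equations~\eqref{eq:H} and~\eqref{eq:arg} give, for $j=1,3$,
\[
|H(j\Omega)|=\frac{2}{j^2\Omega^2}\big(1+O(\Omega^2)\big),\qquad\arg H(j\Omega)=\frac{j\Omega}2+O(\Omega^3).
\]
Thus~\eqref{eq:nf} has a periodic solution with $y_k=y(k\Omega)$, where
\begin{gather*}
y(\chi)=A_1\sin\chi+A_3\sin3\chi-B_1\cos\chi+B_3\cos3\chi,\\
A_1=2\Omega^{-2}+O(1),\quad A_3=O(1),\quad B_1=(K+O(1))\Omega,\quad B_3=(K/9+O(1))\Omega .
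\end{gather*}

We next show that $\sin\psi_k$ is a monotone function of $y_k$. The points of the orbit are $y_j^-=y(j\Omega)$ and $y_j^+=y(\pi-j\Omega)$, $-\ell\le j\le\ell$. The value of $\sin\psi_k$ at $y_j^\pm$ is $\sin((j\pm\frac12)\Omega)$. For $j=\pm\ell$ the two points coincide, and so do their values. Using $|\cos3\chi|\le3|\cos\chi|$ and the sum-to-product formulas, we obtain, for large $K$ and $\kappa$,
\begin{align*}
y_j^+-y_j^-&\ge2(B_1-3|B_3|)\cos j\Omega\ge K\Omega\cos j\Omega,\\
y_{j+1}^--y_j^+&\ge\big(2/\Omega-O(1)\big)\cos\big((j+\tfrac12)\Omega\big)>0\qquad(j<\ell).
\end{align*}
From $y_j^-$ to $y_j^+$ the value increases by $2\sin(\Omega/2)\cos j\Omega\le\Omega\cos j\Omega$. From $y_j^+$ to $y_{j+1}^-$ it does not change. The piecewise linear interpolant $\Gamma$ of these values, extended by constants, is therefore nondecreasing and $(1/K)$-Lipschitz.

For $K\ge2/\sigma$ and large $\kappa$, the cost with $f'(y)=\Gamma(y)+\sigma q^2y$ belongs to $\mathcal S_{\sigma q^2,\sigma}$. Since $|\sin\psi_k|\ge\sin(\Omega/2)$, we have $|y_k|=O(\Omega^{-2}|\sin\psi_k|)$, and so $f'(y_k)=(1+O(\Omega^6))\sin\psi_k$. Hence $\theta_k=\varphi_k/f'(y_k)$ lies in $[1-4\xi,1]$. With this schedule, $(y_k)$ is a nonconstant periodic orbit of the algorithm. Therefore $\etad\le4K\Omega^3=O(\kappa^{-3/8})$.
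\end{proof}

\subsection{Analysis via IQC on quadratic costs}

We finally show that an analysis on quadratic costs cannot reveal the small margins in Theorems~\ref{thm:tm} and~\ref{thm:reduced}. The tool is the circle criterion, which is the frequency form of the pointwise IQC.

\begin{lem}[Quadratic costs]
There is $c>0$ such that, for large $\kappa$ and $\eta\le c\kappa^{-1/4}$, method~\eqref{eq:alg} with the parameters~\eqref{eq:TM} converges for every quadratic $f\in\mathcal S_{M,L}$ and every schedule.
\end{lem}
\begin{proof}
After diagonalization, $\varphi_k=\theta_k\lambda y_k$ with a scalar $\lambda\in(0,1]$. By Lemma~\ref{lem:const}, the loop with the constant gain $\bar\lambda=(1-\eta/2)\lambda$ is exponentially stable. The actual gain differs from $\bar\lambda$ by at most $\eta\lambda/2$. By the small gain theorem, it suffices that $|1/H(\Omega)-\bar\lambda|>\eta\lambda/2$ for all $\Omega\in[0,\pi]$, where $1/H(0)=0$.

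If this fails at some $\Omega$, then $\Omega>0$, $|H(\Omega)|\ge1$ and $|\arg H(\Omega)|\le\arcsin\eta$. We have $H(\pi)=1-\frac{q}{2(1+\beta)}\le1-\frac q4$. Moreover, $|H|^2$ is even about $\pi$, and its second derivative on $[\pi/2,\pi]$ is bounded uniformly in $\kappa$. Thus $|H(\Omega)|\ge1$ forces $\mathsf T\le C/\sqrt q$. The first term in~\eqref{eq:arg} is at least $c'\sqrt q$ for $\sqrt q\le\mathsf T\le C/\sqrt q$, and the second is at least $c'\sqrt q$ for $\mathsf T\le\sqrt q$. Both terms lie in $(0,\pi/2)$. This is a contradiction when $c$ is small.
\end{proof}

\section{Numerical example}

Take $L=\sigma=1$, $\kappa=100$ and $f=h$. Then $\alpha=1.9$, $\beta\approx0.73636$ and $\gamma\approx0.38756$. Theorem~\ref{thm:tm}(b) gives $\theta^\circ\approx0.65446$, and the cycle is
\[
(\epsilon_0,\epsilon_1,\epsilon_2,\epsilon_3)\approx(0.86642,\ 0.96269,\ -0.86642,\ -0.96269),\qquad y^\circ\approx1.57531 .
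\]
Either of the two stepsizes, used alone, gives convergence by Lemma~\ref{lem:const}.

For a comparison at finite $\kappa$, note that the right side of~\eqref{eq:energy} is uniformly negative definite if $\eta^2<16a\tau(1-\eta)(1-\eta/2)$. The ODE then converges. Evaluating this condition and $1-\theta^\circ$ gives the following bounds for the TM parameters.
\begin{center}
\begin{tabular}{lccc}
\hline
$\kappa$ & $10^2$ & $10^4$ & $10^6$\\
\hline
ODE: $\etac\ge$ & $0.67$ & $0.35$ & $0.13$\\
Algorithm: $\etad\le$ & $0.346$ & $0.0395$ & $0.0040$\\
\hline
\end{tabular}
\end{center}
At $\kappa=10^6$, the ODE tolerates every pattern of reductions of up to $13\%$. The algorithm can cycle when every second step is shortened by about $0.4\%$.

\section{Conclusion}

We have found the stepsize margins of the TM, NAG and RM methods and of their high-resolution ODEs, with sharp leading constants. The TM algorithm shares the tolerance of its ODE for constant reductions of the stepsize. Under varying reductions its margin is of order $\kappa^{-1/2}$, while that of the ODE is of order $\kappa^{-1/4}$. A smaller nominal stepsize raises the order only to $\kappa^{-3/8}$. Passing to the RM parameters restores the order $\kappa^{-1/4}$, at the price of an arbitrarily small fixed fraction of the nominal speed. We have not determined the leading constant in the $\kappa^{-3/8}$ law. Our margins are worst cases over schedules and initial conditions, and the margins for random schedules remain to be studied.

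\end{document}
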